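# Convex hypersurfaces on which almost global consensus fails for every large network with comparable weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the $n$-sphere, $n\ge2$, the consensus seeking gradient descent flow synchronizes every connected network from almost every initial condition. Markdahl raised the question of whether this extends to boundaries of convex sets. We show that it can fail for all large networks at once. Fix $n$ and a bound on the ratio between edge weights. On every smooth convex hypersurface in $\mathbb R^{n+1}$ that is close enough to a regular simplex, no connected graph with $N\ge n+2$ nodes reaches consensus almost globally. On an explicit analytic hypersurface of positive curvature, the probability of consensus from a uniformly random initial condition is $e^{-\Omega(\sqrt N)}$ for all these graphs, and $e^{-\Omega(N)}$ for the regular and the planar ones. The weights may be asymmetric and time-varying. Among closed analytic hypersurfaces of positive curvature, the threshold $n+2$ and the order $N$ of the exponent are optimal, and the bound on the weights cannot be dropped.

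## I. Introduction

Almost global convergence is what allows a consensus protocol on a nonlinear space to scale. When it holds, a randomly initialized network synchronizes with probability one, however many agents it has. This paper asks how much of that guarantee is left if the agents are only known to move on the boundary of a convex set.

The protocol is the gradient descent flow of a quadratic disagreement function [1]. Its consensus manifold is almost globally asymptotically stable (AGAS) for all connected graphs on spheres of dimension $n\ge2$ [2] and on most Stiefel manifolds [3], [4]. Markdahl [5] gives a sufficient condition for the same conclusion on a closed analytic hypersurface. He shows that the condition forces convexity, and leaves open whether convexity is enough.

The negative results that we know of pair a manifold with a specially chosen graph. Long cycles fail to synchronize on multiply connected manifolds [6], and cycles also fail on a nonconvex surface built from cylinders [7]. The closest geometric result concerns intrinsic distances. Cheng [8] obtains stable geodesic nets on positively curved hypersurfaces by smoothing polyhedral ones; see [9] for the relation to graph energies. The volume of the region of attraction of consensus has been studied for ring networks on the circle [10], [11]. None of these results prevents a designer from choosing a better graph. Even on the circle, trees and complete graphs synchronize almost globally [12].

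We construct convex hypersurfaces on which no choice of graph helps. Suppose that the weights lie in a fixed interval $[1,\kappa]$. If a smooth convex hypersurface is close enough to a regular simplex, in terms of $n$ and $\kappa$ only, then consensus is not AGAS for any connected graph with $N\ge n+2$ nodes (Theorem 5). If the hypersurface is also sharply curved along the ridges of the simplex, then the probability of consensus is $e^{-\Omega(\sqrt N)}$, uniformly over all these graphs. It is $e^{-\Omega(N)}$ for regular graphs, including complete graphs, and for planar graphs, including trees. Corollary 13 gives an explicit analytic example of positive curvature.

The example is extremal in three respects (Proposition 12). Take any closed analytic hypersurface of positive curvature and constant symmetric weights. Then connected networks of at most $n+1$ agents synchronize almost globally, the probability of consensus is always at least $e^{-O(N)}$, and every connected graph synchronizes almost globally for some weights of unrestricted ratio. We do not determine whether the exponent $\sqrt N$ can be improved for graphs with very uneven degrees, and we make no attempt to optimize constants.

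## II. Preliminaries

Let $n\ge1$. Throughout, $\mathcal M=\partial\mathcal K$ is the smooth boundary of a convex body $\mathcal K$ in a Euclidean space of dimension $n+1$. We write $\mathbf n(y)$ for the outward unit normal and $\Pi(y)=I-\mathbf n(y)\mathbf n(y)^\top$ for the projection onto the tangent space. By convexity,
$$\langle y-z,\mathbf n(y)\rangle\ge0\qquad\text{for all }y\in\mathcal M,\ z\in\mathcal K.\tag{1}$$

The second fundamental form $\mathrm{II}_y(v)=\langle v,D\mathbf n(y)v\rangle$ is positive semidefinite, and its trace is denoted by $H(y)$. If $\mathcal K=\{c\le0\}$ with $\nabla c\ne0$ on $\mathcal M$, then $\mathrm{II}_y(v)=\langle v,\nabla^2c(y)v\rangle/\|\nabla c(y)\|$. We call $\mathcal M$ *positively curved* if $\mathrm{II}$ is positive definite everywhere. In that case (1) is strict for $z\ne y$.

**Definition 1 (AGAS).** A set of equilibria is AGAS if it is Lyapunov stable and attracts all initial conditions outside a set of Riemannian measure zero.

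Two standard results are used.

**(F1)** Every trajectory of the gradient descent flow of an analytic function on a closed analytic Riemannian manifold converges to an equilibrium [13]. The initial conditions for which the Hessian at the limit has a negative eigenvalue form a null set [14].

**(F2)** Let $Z$ be a function of independent random variables, and suppose that changing the $i$th variable changes $Z$ by at most $c_i$. Then, for $s>0$, the probability that $Z\le\mathbb EZ-s$ is at most $\exp(-2s^2/\sum_ic_i^2)$ [15].

## III. Distributed control design

The network is a connected simple graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N\ge2$ nodes. Agent $i$ has state $x_i\in\mathcal M$, neighbor set $\mathcal N_i$ and degree $d_i=|\mathcal N_i|$. We abbreviate $\mathbf n_i=\mathbf n(x_i)$ and $\Pi_i=\Pi(x_i)$.

**Algorithm 2** ([1], [5]). The agents move according to
$$\dot x_i=\Pi_i\sum_{j\in\mathcal N_i}a_{ij}(x_j-x_i)=\sum_{j\in\mathcal N_i}a_{ij}\bigl(x_j-x_i+\langle x_i-x_j,\mathbf n_i\rangle\mathbf n_i\bigr).\tag{2}$$

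For constant weights $a_{ij}=a_{ji}>0$, this is the gradient descent flow of
$$V(x)=\tfrac12\sum_{\{i,j\}\in\mathcal E}a_{ij}\|x_i-x_j\|^2.$$
Our negative results hold more generally. We call the weights *$\kappa$-bounded* if each $a_{ij}$, $j\in\mathcal N_i$, is a piecewise continuous function of time with values in $[1,\kappa]$. Symmetry is not required.

The consensus manifold is $\mathcal C=\{x\in\mathcal M^N\mid x_1=\dots=x_N\}$. Let $\mathcal B$ be the set of initial conditions from which the distance to $\mathcal C$ tends to zero. Let $\mu$ be the Riemannian measure on $\mathcal M^N$, normalized to have total mass one. Thus $\mu(\mathcal B)$ is the probability of consensus when the agents start independently and uniformly on $\mathcal M$.

The graph enters our bounds through two numbers. One is the maximal degree $d_{\max}$. The other, $d_*$, is the least number such that at least half of the edges have an endpoint of degree at most $d_*$. We have
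$$\frac{|\mathcal E|}{d_*}\ge\begin{cases}\tfrac12\sqrt{|\mathcal E|}&\text{for all graphs,}\\ N/2&\text{for regular graphs,}\\ |\mathcal E|/12&\text{for planar graphs.}\end{cases}\tag{3}$$
Indeed, fewer than $\sqrt{|\mathcal E|}$ nodes have degree above $2\sqrt{|\mathcal E|}$, and they span fewer than $|\mathcal E|/2$ edges. Likewise, fewer than $|\mathcal E|/6$ nodes have degree above $12$, and in a planar graph they span fewer than $|\mathcal E|/2$ edges. The regular case is immediate.

We also need the rate at which the flow changes volume.

**Proposition 3.** *The divergence on $\mathcal M^N$ of the right-hand side $F$ of (2) is*
$$\operatorname{div}F=\sum_{i\in\mathcal V}\sum_{j\in\mathcal N_i}a_{ij}\bigl(H(x_i)\langle x_i-x_j,\mathbf n_i\rangle-n\bigr).$$

*Proof.* Fix $z$ and differentiate $y\mapsto z-y+\langle y-z,\mathbf n(y)\rangle\mathbf n(y)$ along a tangent vector $v$. The tangential part of the result is $-v+\langle y-z,\mathbf n(y)\rangle D\mathbf n(y)v$. Take the trace and sum over the terms of (2). ∎

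## IV. Failure of almost global asymptotic stability

### A. Main result

Put $q=n+2$ and identify $\mathbb R^{n+1}$ isometrically with the hyperplane
$$\mathcal A=\{y\in\mathbb R^q\mid y^1+\dots+y^q=1\}.$$
Superscripts on vectors denote coordinates. For $0\le\varepsilon<1/q$, the set $\mathcal T_\varepsilon=\{y\in\mathcal A\mid y^k\ge\varepsilon\text{ for all }k\}$ is a regular simplex.

**Assumption 4.** There is an $\varepsilon\in(0,1/q)$ such that $\mathcal T_\varepsilon\subset\mathcal K\subset\mathcal T_0$.

The system (2) is equivariant under similarities. For each $\varepsilon$, the assumption therefore covers all smooth convex bodies in a Hausdorff neighborhood of a regular simplex.

The *margin* $m(y)$ of a point $y$ is its second smallest coordinate, counted with multiplicity. It is small exactly when $y$ is near a ridge of $\mathcal T_0$, that is, near the intersection of two facets.

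**Theorem 5.** *For all $n\ge1$ and $\kappa\ge1$ there are constants $\varepsilon_0,\gamma,\beta>0$ with the following property. Let Assumption 4 hold with $\varepsilon\le\varepsilon_0$, let $\mathcal G$ be any connected graph with $N\ge n+2$, and let the weights be $\kappa$-bounded.*

*(i) It holds that $\mu(\mathcal B)\le\exp(-\gamma|\mathcal E|/d_{\max})$. In particular, $\mathcal C$ is not AGAS.*

*(ii) If in addition $H(y)\ge\beta$ at all $y\in\mathcal M$ with $m(y)\le\beta\varepsilon$, then $\mu(\mathcal B)\le\exp(-\gamma|\mathcal E|/d_*)$.*

The proof rests on the fact that a regular simplex has acute dihedral angles. The orthogonal projection of the simplex onto the plane of a facet is that facet, so on the simplex itself no agent can be pulled across a ridge. After rounding, agents can cross, and we need a mechanism that prevents this with a single $\varepsilon$ for all graphs.

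Sections IV-B and IV-C show that if short random walks on $\mathcal G$ often meet agents on all $q$ facets, then some set of agents keeps itself away from the ridges forever. Sections IV-D and IV-E show that this situation is likely to arise from a random initial condition. Assumption 4 is in force for the rest of Section IV, and the weights are $\kappa$-bounded.

### B. Motion near a facet

**Lemma 6.** *For each $y\in\mathcal M$ there are a probability vector $p\in\mathbb R^q$ and a number $\sigma\ge1$ such that $\mathbf n(y)=\sigma(\frac1q\mathbf 1-p)$ and $\langle p,y\rangle\le\varepsilon$. Moreover,*
$$\langle y-z,\mathbf n(y)\rangle\ge\langle p,z\rangle-\varepsilon\qquad\text{for all }z\in\mathcal K.\tag{4}$$

*Proof.* The coordinates of $\mathbf n=\mathbf n(y)$ sum to zero, so the largest one, say $\mathbf n^k$, is positive. Put $\sigma=q\mathbf n^k$ and $p=\frac1q\mathbf 1-\mathbf n/\sigma$. Then $p$ is a probability vector with $p^k=0$, and $\sigma^{-2}=\|p\|^2-1/q\le1$. For $z\in\mathcal K$, (1) gives
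$$0\le\langle y-z,\mathbf n\rangle=\sigma\langle p,z-y\rangle.$$
Let $z$ be the vertex of $\mathcal T_\varepsilon$ whose coordinates other than the $k$th equal $\varepsilon$. This yields $\langle p,y\rangle\le\varepsilon$. For general $z$, it follows that $\sigma\langle p,z-y\rangle\ge\langle p,z-y\rangle\ge\langle p,z\rangle-\varepsilon$. ∎

Define the *sides* of $\mathcal M$ by
$$\mathcal F_k=\{y\in\mathcal M\mid y^l\ge2q\varepsilon\text{ for all }l\ne k\},\qquad k=1,\dots,q.$$
By Lemma 6, every point of $\mathcal M$ has a coordinate that is at most $\varepsilon$. The sides are hence disjoint compact sets, and their union is $\{y\in\mathcal M\mid m(y)\ge2q\varepsilon\}$.

Associate to each agent the numbers
$$m_i=m(x_i),\qquad u_i^k=\max\{x_i^k,m_i\},\quad k=1,\dots,q.$$
They lie in $[0,1]$ and satisfy
$$\sum_{k=1}^qu_i^k\ge1,\qquad\text{and}\qquad u_i^k=m_i\ \text{ if }x_i\in\mathcal F_k.\tag{5}$$
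For a function $f$ on $\mathcal V$, let $(Pf)_i=d_i^{-1}\sum_{j\in\mathcal N_i}f_j$. Put $\theta=1/(8q\kappa)$.

**Lemma 7.** *Suppose that agent $i$ stays on one side during a time interval. Then each $f\in\{m,u^1,\dots,u^q\}$ satisfies*
$$\dot f_i\ge2\kappa d_i\bigl(\theta(Pf)_i-f_i\bigr)\tag{6}$$
*almost everywhere on that interval, regardless of where the other agents are.*

*Proof.* Let $x_i\in\mathcal F_k$ and take $p$ from Lemma 6. For $l\ne k$ we have $p^l\le\varepsilon/x_i^l\le1/(2q)$. Hence $p^k\ge1/2$ and $\mathbf n_i^l\ge1/(2q)$. By (1) and (4),
$$\langle x_i-x_j,\mathbf n_i\rangle\,\mathbf n_i^l\ge\tfrac1{2q}\bigl(\tfrac12x_j^k-\varepsilon\bigr)\ge\tfrac1{4q}x_j^k-x_i^l.$$
Insert this into (2). Since all coordinates are nonnegative,
$$\dot x_i^l\ge\tfrac1{4q}\sum_{j\in\mathcal N_i}(x_j^l+x_j^k)-2\kappa d_ix_i^l,\qquad l\ne k.\tag{7}$$

The larger of two distinct coordinates of $x_j$ is at least $m_j$. Therefore $x_j^l+x_j^k\ge\max\{m_j,u_j^l,u_j^k\}$. For $l\ne k$ we have $u_i^l=x_i^l$, so (7) gives (6) for $f=u^l$. The remaining function $u_i^k=m_i=\min_{l\ne k}x_i^l$ is Lipschitz in time. At almost every time its derivative is that of a coordinate attaining the minimum, and (7) applies again. ∎

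### C. Trapped agents

Let $X_0,X_1,\dots$ be the simple random walk on $\mathcal G$, started from the stationary distribution $\pi_i=d_i/(2|\mathcal E|)$. The *mass* of a family of walks of length $T$ is the probability that $(X_0,\dots,X_T)$ belongs to it. Mass is invariant under reversal of walks, and all segments of $X$ of a given length have the same distribution.

Given $\eta\in(0,1]$, define
$$\begin{gathered}L=2q^2,\qquad\delta=\frac{\eta^2}{2(L+1)^2},\qquad\Lambda=1+\frac1\theta,\\ R=\frac{2q(L+1)\Lambda^L}{\delta},\qquad b=\frac{4qe^R}{(\theta\delta)^L},\qquad\varepsilon_0=\frac1{Rb}.\end{gathered}\tag{8}$$
For $\varepsilon\le\varepsilon_0$, these constants satisfy
$$\varepsilon\le b\varepsilon\le\frac1R\le\frac{\eta}{8q^2}\le\frac1{4q}.\tag{9}$$
Call a walk *spread* at a given time if all its agents have margin at least $b\varepsilon$ and each of the $q$ sides contains one of them.

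**Proposition 8.** *Let $\varepsilon\le\varepsilon_0$. Suppose that at some time, and for some $T\le q^2$, the spread walks of length $T$ have mass at least $\eta$. Then each side contains an agent that stays on it at all later times. In particular, the system does not reach consensus.*

*Proof.* Shift time so that the hypothesis holds at $t=0$.

*Step 1: walks that begin at their slowest agent.* Consider $(X_0,\dots,X_{2T})$. Given $X_T$, its two halves, read outwards from the middle, are independent and identically distributed. By Jensen's inequality, both are spread with probability at least $\eta^2$.

Hence there is an index $s$ such that, with probability at least $\eta^2/(L+1)$, both halves are spread and $X_s$ has the least degree on the whole walk. By reversal we may take $s\le T$, so that $(X_s,\dots,X_{2T})$ contains the second half. Put $\ell=2T-s\le L$. The spread walks $(v_0,\dots,v_\ell)$ with $d_{v_0}=\min_rd_{v_r}$ then have mass at least $\eta^2/(L+1)$.

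*Step 2: pruning.* We adapt the standard deletion argument for finding a subgraph of large minimum degree. As long as there is a pair $(r,i)$ such that the remaining walks with $v_r=i$ have mass in $(0,\delta\pi_i)$, delete those walks. Each pair is used at most once, so the deleted mass is at most $(L+1)\delta<\eta^2/(L+1)$. A nonempty family $\mathcal W$ remains.

Let $\mathcal S_r$ be the set of agents that occur at position $r$ of a walk in $\mathcal W$, and let $\mathcal S=\bigcup_r\mathcal S_r$. These sets have two properties.

* (P1) A random walk of length $\ell$ started at any $v\in\mathcal S_0$ belongs to $\mathcal W$ with probability at least $\delta$.
* (P2) Every $i\in\mathcal S_r$, $r\ge1$, has at least $\delta d_i$ neighbors in $\mathcal S_{r-1}$.

The first is the stopping condition for $(0,v)$. The second follows from
$$\delta\pi_i\le\mathbb P(X_{r-1}\in\mathcal S_{r-1},\,X_r=i)=\frac{|\mathcal N_i\cap\mathcal S_{r-1}|}{2|\mathcal E|}.$$

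Suppose, by way of contradiction, that there is a first time $\tau$ at which an agent of $\mathcal S$ has margin $2q\varepsilon$. On $[0,\tau]$, every agent of $\mathcal S$ stays on its initial side and satisfies (6).

*Step 3: the agents of $\mathcal S_0$.* We claim that
$$m_v(t)\ge e^{-R}b\varepsilon\qquad\text{for all }v\in\mathcal S_0,\ t\in[0,\tau].\tag{10}$$
Put $h=R/(2\kappa d_v)$. By (6), $\dot m_v\ge-2\kappa d_vm_v$, so $m_v$ shrinks by at most a factor $e^{-R}$ during a time $h$. This proves (10) for $t\le h$. For $t>h$ it suffices, by (9), to show that the average of $m_v$ over $[t-h,t]$ is at least $1/R$.

For $f\in\{m,u^1,\dots,u^q\}$, let $\bar f$ be the average of $f$ over $[t-h,t]$, and let $\hat f=\bar f+1/R$. Put $\mathcal S'=\{i\in\mathcal S\mid d_i\ge d_v\}$. For $i\in\mathcal S'$, integrate (6) and use $0\le f_i\le1$ to obtain
$$\theta(P\bar f)_i-\bar f_i\le\frac1{2\kappa d_ih}\le\frac1R.$$
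Consequently,
$$(P\hat f)_i\le\hat f_i/\theta+1/R\le\Lambda\hat f_i,\qquad i\in\mathcal S'.\tag{11}$$

Now start the random walk at $v$. Let $A_r$ be the event that $X_0,\dots,X_r\in\mathcal S'$. Let $C_{r,k}$ be the event that agent $X_r$ is initially on $\mathcal F_k$. Apply the Markov property and (11), first to $u^k$ for $\ell-r$ steps and then to $m$ for $r$ steps. Using (5) in between, we get
$$\begin{aligned}\mathbb E_v\bigl[\hat u^k_{X_\ell};A_\ell\cap C_{r,k}\bigr]&\le\Lambda^{\ell-r}\,\mathbb E_v\bigl[\hat u^k_{X_r};A_r\cap C_{r,k}\bigr]\\&\le\Lambda^{\ell-r}\,\mathbb E_v\bigl[\hat m_{X_r};A_r\bigr]\le\Lambda^\ell\hat m_v.\end{aligned}$$

Sum over $r=0,\dots,\ell$ and $k=1,\dots,q$. A walk in $\mathcal W$ that starts at $v$ stays in $\mathcal S'$ and meets every side. By (P1) and (5), the sum of the left-hand sides is therefore at least $\delta$. Thus
$$\hat m_v\ge\frac{\delta}{q(L+1)\Lambda^L}=\frac2R.$$
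This gives $\bar m_v\ge1/R$ and proves (10).

*Step 4: the other agents.* Put $M_r=(\theta\delta)^re^{-R}b\varepsilon$. We show by induction that $m_i\ge M_r$ on $[0,\tau]$ for all $i\in\mathcal S_r$. The case $r=0$ is (10). For $r\ge1$, (P2), (6) and the induction hypothesis give $\dot m_i\ge2\kappa d_i(M_r-m_i)$. Since $m_i(0)\ge b\varepsilon\ge M_r$, the claim follows.

By (8), $M_r\ge4q\varepsilon$ for all $r\le L$. This contradicts the definition of $\tau$. Hence no agent of $\mathcal S$ ever leaves its side. The set $\mathcal S$ has agents on all sides, and distinct sides are a positive distance apart. ∎

### D. Short walks

The next lemma concerns only the graph. Define
$$\rho=q^{-q^2},\qquad\xi=\frac{\rho}{8q^2},\qquad\zeta=\tfrac12\xi^{2q-2},\qquad D_0=\frac{q^2}{\zeta}.$$
Given a threshold $D$, call a node *light* if its degree is at most $D$, and *heavy* otherwise.

**Lemma 9.** *Let $N\ge q$ and $D\ge\max\{d_*,D_0\}$. At least one of the following families has mass at least $\zeta$:*

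*(a) the walks of length $q^2$ that visit only light nodes, and at least $q$ distinct ones;*

*(b) the walks $(v_0,\dots,v_{2q-2})$ in which $v_0,v_2,\dots,v_{2q-2}$ are light and distinct, and the other nodes are heavy.*

*Proof.* We first show that, from any starting node, the walk visits $q$ distinct nodes within $q^2$ steps with probability at least $\rho$. Much sharper estimates of this kind are known [16].

Suppose that the set $\mathcal U$ of nodes visited so far has fewer than $q$ elements. Let $w_0,\dots,w_s$ be a shortest path from the current node to $\mathcal V\setminus\mathcal U$, so that $s\le q-1$. The nodes $w_0,\dots,w_{s-2}$ have all their neighbors in $\mathcal U$, and hence degree less than $q$. The node $w_{s-1}$ has at most $q-2$ neighbors in $\mathcal U$ and at least one outside. A new node is thus reached within $q-1$ steps with probability at least $q^{-(q-1)}$. Repeating this $q-1$ times proves the claim.

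Since $D\ge d_*$, the node $X_0$ is light with probability at least $1/4$. Suppose that $\mathbb P(X_0\text{ light},X_1\text{ heavy})\le\xi$. By stationarity, family (a) then has mass at least $\rho/4-q^2\xi=\rho/8\ge\zeta$.

Suppose instead that this probability exceeds $\xi$. Consider the operator $Q=\mathbb 1_{\rm heavy}P\,\mathbb 1_{\rm light}$ on $L^2(\pi)$, where the indicators act by multiplication. The operator $P$ is self-adjoint, so $\|Q1\|\ge\langle1,Q1\rangle\ge\xi$. The walks of length $2q-2$ that start at a light node and alternate between light and heavy nodes have mass
$$\langle1,(Q^*Q)^{q-1}1\rangle\ge\langle1,Q^*Q1\rangle^{q-1}\ge\xi^{2q-2}=2\zeta.$$
The first inequality is Jensen's, applied to the spectral decomposition of $Q^*Q$. A step from a heavy node hits any prescribed node with probability at most $1/D_0$. The alternating walks that repeat a light node therefore have mass at most $q^2/D_0=\zeta$. Hence family (b) has mass at least $\zeta$. ∎

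### E. Random initial conditions

Let $\mathcal P_k=\{y\in\mathcal M\mid y^l\ge1/(2q)\text{ for all }l\ne k\}$, and put $\alpha=q^{-(n+1)}$.

**Lemma 10.** *If $\varepsilon\le1/(2q)$, then each $\mathcal P_k$ has at least a fraction $\alpha$ of the area of $\mathcal M$.*

*Proof.* Let $A$ be the area of a facet of $\mathcal T_0$. Surface area is monotone under inclusion of convex bodies, so $\mathcal M$ has area at most $qA$.

The points $w\in\mathcal A$ with $w^k=0$ and $w^l\ge1/q$ for $l\ne k$ form a copy of the $k$th facet scaled by $1/q$. From such a point, move orthogonally to the facet until the $k$th coordinate is $\varepsilon$. The other coordinates stay above $1/(2q)$, so the segment ends in $\mathcal T_\varepsilon\subset\mathcal K$. It starts outside the interior of $\mathcal K$, and hence meets $\mathcal P_k$. The orthogonal projection of $\mathcal P_k$ thus covers a set of area $q^{-n}A$. ∎

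*Proof of Theorem 5.* Put $\eta=\frac14\zeta\alpha^{q^2+1}$, take $b$ and $\varepsilon_0$ from (8), and let
$$\beta=\max\{b,\ 8q^2(n\kappa+1)/\eta\}.$$
These constants depend only on $n$ and $\kappa$. Take $D=D_0d_{\max}$ for part (i) and $D=D_0d_*$ for part (ii). Fix a family of mass at least $\zeta$ from Lemma 9.

List the distinct light agents of each walk in this family in order of first appearance. Call the walk *favorable* if the $k$th of them starts in $\mathcal P_k$ for $k=1,\dots,q$, and any further ones start in $\mathcal P_1$. Let $Z$ be the mass of the favorable walks, viewed as a function of the initial condition. By Lemma 10, its mean under $\mu$ is at least $\zeta\alpha^{q^2+1}=4\eta$.

The value of $Z$ does not depend on the heavy agents. Moving a light agent $i$ changes it by at most $(q^2+1)\pi_i$. Moreover, $\sum_{i\text{ light}}\pi_i^2\le D/(2|\mathcal E|)$. By (F2),
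$$\mu(Z<2\eta)\le\exp\Bigl(-\frac{16\eta^2}{(q^2+1)^2}\,\frac{|\mathcal E|}{D}\Bigr).\tag{12}$$
It remains to bound the measure of $\mathcal B'=\mathcal B\cap\{Z\ge2\eta\}$.

*Family (a).* By (9), every favorable walk is spread at time $0$. Proposition 8 shows that $\mathcal B'$ is empty. In part (i) there are no heavy nodes, so this is the only case, and (12) proves (i).

*Family (b).* Here the heavy agents may start near ridges. We show that the flow expands volume for as long as they stay there.

Let $x(0)\in\mathcal B'$ and $0\le t\le t_0=1/(8q\kappa D)$. A light agent has speed at most $\sqrt2\kappa D$, so it has moved less than $1/(4q)$ by time $t$. If it started in $\mathcal P_k$, then all its coordinates except the $k$th are still at least $1/(4q)\ge b\varepsilon$.

Let $\mathcal U$ be the set of heavy agents with margin less than $b\varepsilon$ at time $t$. The favorable walks that avoid $\mathcal U$ are spread at time $t$. Since $x(0)\in\mathcal B$, Proposition 8 shows that they have mass less than $\eta$. The favorable walks that meet $\mathcal U$ therefore have mass at least $\eta$.

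Let $g_{i,k}$ be the fraction of the neighbors of $i$ that are light and start in $\mathcal P_k$. Let $\varphi_i$ be the second largest of $g_{i,1},\dots,g_{i,q}$. The favorable walks with $v_{2k-1}=i$ have mass at most $\pi_ig_{i,k}g_{i,k+1}\le\pi_i\varphi_i$. Summing over $k=1,\dots,q-1$ and $i\in\mathcal U$ gives
$$\sum_{i\in\mathcal U}\pi_i\varphi_i\ge\eta/q.\tag{13}$$

For every $l$ there is a $k\ne l$ with $g_{i,k}\ge\varphi_i$. Hence every coordinate of $\sum_{j\in\mathcal N_i}x_j(t)$ is at least $d_i\varphi_i/(4q)$. By (4),
$$\sum_{j\in\mathcal N_i}\langle x_i-x_j,\mathbf n_i\rangle\ge d_i\Bigl(\frac{\varphi_i}{4q}-\varepsilon\Bigr).$$
All terms $H(x_i)\langle x_i-x_j,\mathbf n_i\rangle$ in Proposition 3 are nonnegative. For $i\in\mathcal U$, the hypothesis of (ii) gives $H(x_i)\ge\beta$. With (13) and (9), we obtain
$$\operatorname{div}F\ge2|\mathcal E|\Bigl(\beta\Bigl(\frac{\eta}{4q^2}-\varepsilon\Bigr)-n\kappa\Bigr)\ge2|\mathcal E|$$
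along the trajectory for all $t\in[0,t_0]$.

The flow map $\Phi$ from time $0$ to time $t_0$ is a diffeomorphism of $\mathcal M^N$. By Liouville's formula, $1\ge\mu(\Phi(\mathcal B'))\ge e^{2|\mathcal E|t_0}\mu(\mathcal B')$. That is,
$$\mu(\mathcal B')\le\exp\Bigl(-\frac{|\mathcal E|}{4q\kappa D}\Bigr).\tag{14}$$

Finally, put $s=|\mathcal E|/d_*$. By (12) and (14), there is a $\gamma_1=\gamma_1(n,\kappa)\in(0,1]$ such that (i) holds with constant $\gamma_1$ and, under the hypothesis of (ii), $\mu(\mathcal B)\le2e^{-\gamma_1s}$. If $\gamma_1s\ge2$, this is at most $e^{-\gamma_1s/2}$. If $\gamma_1s<2$, then (i) and $|\mathcal E|\ge d_{\max}$ give $\mu(\mathcal B)\le e^{-\gamma_1}\le e^{-\gamma_1^2s/2}$. Both parts therefore hold with $\gamma=\gamma_1^2/2$. ∎

The proof of (i) uses only the values of the weights along each trajectory. It hence also applies to state-dependent gains with values in $[1,\kappa]$.

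## V. Positive curvature

### A. An analytic example

Theorem 5 does not require any flat pieces. For $\varepsilon\in(0,1/q)$, define
$$\mathcal M_\varepsilon=\{y\in\mathcal A\mid c(y)=0\},\qquad c(y)=\sum_{k=1}^qq^{-y^k/\varepsilon}-1.\tag{15}$$

**Proposition 11.** *The set $\mathcal M_\varepsilon$ is a closed, analytic, positively curved hypersurface that satisfies Assumption 4. Moreover,*
$$H(y)\ge\frac{\log q}{2\varepsilon}\,q^{-m(y)/\varepsilon}\qquad\text{for all }y\in\mathcal M_\varepsilon.$$

*Proof.* The inclusions $\mathcal T_\varepsilon\subset\{c\le0\}\subset\mathcal T_0$ are immediate. The function $c$ is convex and is negative at the barycenter of $\mathcal T_0$, so its gradient in $\mathcal A$ does not vanish on $\mathcal M_\varepsilon$.

Put $\omega=\varepsilon^{-1}\log q$ and $w_k=q^{-y^k/\varepsilon}$. For $y\in\mathcal M_\varepsilon$, the vector $w$ is a probability vector. The gradient of $c$ in $\mathcal A$ is $\omega(\frac1q\mathbf 1-w)$, which has norm at most $\omega$. The Hessian is the restriction of $\omega^2\operatorname{diag}(w)$. Therefore
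$$\mathrm{II}_y(v)\ge\omega\langle v,\operatorname{diag}(w)v\rangle>0$$
for all nonzero tangent vectors $v$.

Order the coordinates so that $w_1\ge\dots\ge w_q$. Then $w_2=q^{-m(y)/\varepsilon}$, and $w_1>w_q$ since the gradient is nonzero. The vector
$$v=(w_2-w_q)e_1-(w_1-w_q)e_2+(w_1-w_2)e_q$$
is orthogonal to $\mathbf 1$ and to $w$, so it is tangent. It satisfies $0<\|v\|^2\le2(w_1-w_q)^2$. Hence $H(y)\ge\mathrm{II}_y(v)/\|v\|^2\ge\omega w_2/2$. ∎

### B. Sharpness

We now show what positive curvature does guarantee. Part (i) below perturbs all agents in a common direction, as in [2], [5]. Part (ii) is a version of the usual invariance argument for hemispheres; compare also [7, Theorem 6].

**Proposition 12.** *Let $\mathcal M\subset\mathbb R^{n+1}$ be the analytic, positively curved boundary of a convex body. Consider connected graphs with constant weights $a_{ij}=a_{ji}>0$.*

*(i) If $N\le n+1$, then $\mathcal C$ is AGAS for all weights.*

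*(ii) There is a $C$, depending only on $\mathcal M$, such that $\mu(\mathcal B)\ge e^{-CN}$ for all graphs and all weights.*

*(iii) For every graph there are weights for which $\mathcal C$ is AGAS.*

*Proof.* Put $\lambda_i=\sum_{j\in\mathcal N_i}a_{ij}\langle x_i-x_j,\mathbf n_i\rangle$. By (1), $\lambda_i\ge0$, with equality only if all neighbors of $i$ are at $x_i$. At an equilibrium,
$$\sum_{j\in\mathcal N_i}a_{ij}(x_i-x_j)=\lambda_i\mathbf n_i,\qquad\text{and hence}\qquad\sum_{i\in\mathcal V}\lambda_i\mathbf n_i=0.\tag{16}$$
In particular, if all normals at an equilibrium lie in an open half-space, then all $\lambda_i$ vanish and the equilibrium belongs to $\mathcal C$.

Differentiating $V$ twice along geodesics gives the Hessian
$$\operatorname{Hess}V(v)=\sum_{\{i,j\}\in\mathcal E}a_{ij}\|v_i-v_j\|^2-\sum_{i\in\mathcal V}\lambda_i\mathrm{II}_{x_i}(v_i).\tag{17}$$
Call an equilibrium *spurious* if it lies outside $\mathcal C$ and (17) is positive semidefinite. The set $\mathcal C$ is stable, with Lyapunov function $V$. By (F1), it is AGAS if there are no spurious equilibria.

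(i) Consider an equilibrium outside $\mathcal C$. Since $\mathcal G$ is connected, each occupied position holds an agent with a neighbor elsewhere, that is, with $\lambda_i>0$. By (16), all normals lie in the span of the differences $x_i-x_j$. This span has dimension at most $N-1\le n$, so some unit vector $e$ is orthogonal to it. The vector $v=(e,\dots,e)$ is tangent to $\mathcal M^N$ and makes (17) negative.

(ii) Fix a unit vector $e$. Choose $h$ slightly below the maximum of $\langle e,y\rangle$ on $\mathcal M$, so that $\langle e,\mathbf n\rangle>0$ on a neighborhood of the cap $\mathcal D=\{y\in\mathcal M\mid\langle e,y\rangle\ge h\}$. While all agents are in that neighborhood, (1) and (2) show that $\min_i\langle e,x_i\rangle$ is nondecreasing. Thus $\mathcal D^N$ is forward invariant. All its equilibria belong to $\mathcal C$, so $\mathcal D^N\subset\mathcal B$ by (F1). Take $e^{-C}$ to be the fraction of the area of $\mathcal M$ that lies in $\mathcal D$.

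(iii) We construct weights without spurious equilibria by induction on $N$. The case $N=2$ is covered by the proof of (i). For $N>2$, label the nodes so that removing node $N$ leaves a connected graph. Give that graph weights without spurious equilibria, and let $V'$ be its disagreement function. Give all edges at node $N$ the weight $s$.

Suppose that there are spurious equilibria $x$ along a sequence $s\to0$, and pass to a convergent subsequence. The first $N-1$ agents converge to an equilibrium of $V'$ with positive semidefinite Hessian, and hence to a common point $y$. Let $z$ be the limit of $x_N$. We have $z\ne y$, since otherwise all normals would eventually lie in an open half-space. It follows that
$$\lambda_N/s\to d_N\langle z-y,\mathbf n(z)\rangle>0.$$
By (16), $-\mathbf n_N$ is a nonnegative combination of the other normals. Hence $\mathbf n(z)=-\mathbf n(y)$.

Let $r=\max_{i,j<N}\|x_i-x_j\|$, so that $r\to0$. For $i<N$, the Euclidean gradient of $V'$ satisfies $\nabla_iV'=\lambda_i\mathbf n_i+O(s)$, which gives $\lambda_i=O(r+s)$. Also, $\langle\mathbf n_i,x_i-x_1\rangle=O(r^2)$. Therefore
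$$2V'=\sum_{i<N}\langle\nabla_iV',x_i-x_1\rangle=O(r^3+sr).$$
By connectedness, $V'$ is at least a positive constant times $r^2$. Thus $r=O(s)$.

Take a unit vector $e\perp\mathbf n(y)$ and put $v_i=\Pi_ie$. Then $v_i\to e$ for all $i$, including $i=N$. In (17), the edges not incident to $N$ contribute $O(s^2)$, and the edges at $N$ contribute $o(s)$. The subtracted sum is at least $\lambda_N\mathrm{II}_{x_N}(v_N)$, which exceeds a positive constant times $s$. The Hessian is hence negative on $v$ for small $s$, a contradiction. ∎

**Corollary 13.** *Fix $n\ge1$ and $\kappa\ge1$. For all sufficiently small $\varepsilon$ there are $\gamma',C>0$ such that the following holds on the analytic, positively curved hypersurface (15), for every connected graph with constant symmetric weights in $[1,\kappa]$.*

*The consensus manifold is AGAS if and only if $N\le n+1$. If $N\ge n+2$, then*
$$e^{-CN}\le\mu(\mathcal B)\le e^{-\gamma'\sqrt N}.$$
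*If moreover the graph is regular or planar, then $\mu(\mathcal B)\le e^{-\gamma'N}$.*

*Proof.* Let $\varepsilon\le\min\{\varepsilon_0,\ q^{-\beta}\log q/(2\beta)\}$. By Proposition 11, $\mathcal M_\varepsilon$ satisfies the hypotheses of Theorem 5(ii). The upper bounds follow from (3) and $|\mathcal E|\ge N/2$, with $\gamma'=\gamma/24$. The remaining claims follow from parts (i) and (ii) of Proposition 12. ∎

By Proposition 12(iii), no single $\varepsilon$ works for all $\kappa$.
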